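# A Short Proof That Infinitely Deep Denoising Autoencoders Descend the Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Sonoda and Murata's *Transport Analysis of Infinitely Deep Neural Network*. The theorem says that an infinitely deep Gaussian denoising autoencoder (DAE) moves the data distribution by the backward heat equation, and that this motion is the Wasserstein gradient flow of the Shannon entropy. The key observation is that the present data distribution is a Gaussian corruption of every later one. At a corrupted distribution, the inequalities of Jensen and Gibbs identify the gradient of the entropy, with an explicit remainder that is valid for every coupling. The proof uses no theorem of optimal transport. We also show by an example that a separate statement of that paper, the conjugacy theorem for stacked DAEs, fails as stated. The main theorem does not depend on it.

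## 1 Introduction

*What do the layers of a deep network do to the data?* Sonoda and Murata (2019), hereafter SM, answered this question for the denoising autoencoder. They model an infinitely deep Gaussian DAE by the flow

$$
\frac{d}{dt}X_t=\nabla\log\mu_t(X_t),\qquad X_t\sim\mu_t, \tag{1}
$$

in which time represents depth. Their main theorem states that

$$
\partial_t\mu_t=-\triangle\mu_t
\qquad\text{and}\qquad
\frac{d}{dt}\mu_t=-\operatorname{grad}H[\mu_t], \tag{2}
$$

where $H$ is the Shannon entropy and $\operatorname{grad}$ is the Wasserstein gradient. These are Theorems 7 and 8 in the arXiv version, whose numbering we follow. They are also the central result of the authors' digest (Sonoda and Murata, 2017).

*How much theory does (2) require?* The formal calculation is brief. The work lies in proving that the field $-\nabla\log\mu_t$ is indeed the gradient of $H$, a functional that equals $-\infty$ on a dense subset of the Wasserstein space. For this step, SM rely on the general theory of Wasserstein gradient flows.

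That theory can be avoided. Let $\nu_\tau$ be the density of $N(0,\tau I)$. By testing (1) against plane waves, we find

$$
\mu_t=\nu_{2(T-t)}*\mu_T,\qquad t<T. \tag{3}
$$

Thus $\mu_t$ is exactly the distribution of the corrupted inputs of a *shallow* DAE trained on $\mu_T$. Jensen's inequality for the posterior of that DAE bounds $\log\mu_t$ from below by a tangent paraboloid. Gibbs' inequality turns this into a tangent bound for the entropy, and the slope of that bound is the gradient.

### 1.1 Contributions of This Study

- We prove both equations in (2) from the definitions (Theorem 3). Positivity, smoothness, finite entropy, and finite Fisher information of $\mu_t$ are conclusions of the proof.
- We obtain the gradient from one inequality, (8), which holds for arbitrary couplings and has a sharp constant. It also gives the exact rate at which the entropy decreases (Corollary 4).
- We recover the results on the shallow DAE that precede the main theorem in SM (their Theorems 4–6), without the calculus of variations or Stein's identity.
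- We give a counterexample to their conjugacy theorem (Proposition 5).

### 1.2 Related Work

#### 1.2.1 Why Is Heat Flow a Gradient Flow?

Jordan, Kinderlehrer and Otto (1998) obtained the heat flow as the limit of a variational time discretization, and Otto (2001) introduced the formal Riemannian calculus. The rigorous identification of the gradient by Ambrosio, Gigli and Savaré (2008, §10.4) and Villani (2009, Chapter 23) uses optimal maps, their Jacobians, and displacement convexity. SM cite Theorem 23.19 of the latter. Daneri and Savaré (2008) avoid optimal maps by using the dynamic formula for the Wasserstein distance and differentiating the action of smooth curves of densities.

These theories prove much more than (2), including contraction estimates and extensions to manifolds. Our comparison concerns the complete proof of (2), with quoted results counted. Lemmas 1 and 2 below replace all of the machinery just listed.

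#### 1.2.2 Where Do the Ingredients Come From?

The closest argument is that of Polyanskiy and Wu (2016, Propositions 1, 2 and 5). They combine Gibbs' inequality, a coupling, and growth bounds for the score of a Gaussian convolution to prove Wasserstein *continuity* estimates for the entropy. We use their device, but retain the first-order term and thereby identify the *gradient*.

Lemma 1 is known. Its inequality is the semi-log-convexity of Gaussian convolutions (see Eldan and Lee, 2018, Lemma 1.3). Its identity is Tweedie's formula (Robbins, 1956; Miyasawa, 1961; Efron, 2011). Test functions and the Fourier transform are the classical tools for the continuity and heat equations. Our contribution is to combine these ingredients into a proof of (2).

### 1.3 Background

A DAE learns to recover a vector from a corrupted copy (Vincent et al., 2008). Alain and Bengio (2014) showed that, for small Gaussian noise, its displacement per unit variance approaches the score $\nabla\log\mu$. This motivates (1). The same equation is now familiar as a probability flow ODE (Song et al., 2021), and a closely related flow arises in deep attention networks (Smart et al., 2026).

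### Organization of This Paper

Section 2 gives the definitions. Section 3 proves the two inequalities for the shallow DAE, and Section 4 deduces the main theorem. Section 5 concerns stacked DAEs, and Appendix A concerns the initial velocity of a shallow DAE. Neither is used in the main proof.

### Remark

As in SM, the theorem describes a given solution of (1). It does not assert that a solution exists for all data, or that finite compositions of DAEs converge to one.

## 2 Transport Analysis

We identify a distribution on $\mathbb R^m$ with its density when it has one. Let $\mathcal P_2$ be the set of distributions with finite second moment. Let $H[\mu]=-\int\mu\log\mu$, with $H[\mu]=-\infty$ if $\mu$ has no density. For a random vector $Y$, we write $H[Y]$ for the entropy of its law and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$.

We fix $\chi\in C_c^\infty(\mathbb R^m)$ equal to $1$ on $\{|x|\le1\}$ and $0$ on $\{|x|\ge2\}$, and put $\chi_R(x)=\chi(x/R)$ for $R\ge1$.

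### 2.1 Flow and Pushforward Measure

**Definition 1.** Let $X_0\sim\mu_0\in\mathcal P_2$. A *continuous Gaussian DAE* trained on $\mu_0$ is a jointly measurable family of maps $\varphi_t:\mathbb R^m\to\mathbb R^m$, $0\le t<T_*$, with $\varphi_0=\mathrm{id}$, such that $X_t=\varphi_t(X_0)$ and $\mu_t=\varphi_{t\sharp}\mu_0$ satisfy (1).

SM derive their continuity equation for smooth flows and densities. We give meaning to (1) under weaker conditions:

- each $\mu_t$ is a $C^1$ density;
- $(t,x)\mapsto\nabla\mu_t(x)$ is locally integrable on $[0,T_*)\times\mathbb R^m$;
- almost every trajectory is locally absolutely continuous and satisfies (1) for almost every $t$.

We write $v_t=\nabla\log\mu_t$, with $v_t=0$ at the zeros of $\mu_t$. These zeros are minima, so $\mu_tv_t=\nabla\mu_t$ everywhere.

### 2.2 Wasserstein Gradient

The tangent space $T_\mu\mathcal P_2$ is the closure of $\{\nabla\psi:\psi\in C_c^\infty\}$ in $L^2(\mu)$. A tangent field $w$ represents the rate of change $-\nabla\cdot(\mu w)$ of the density.

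**Definition 2.** Let $H[\mu]$ be finite. A field $w\in T_\mu\mathcal P_2$ is the *gradient field* of $H$ at $\mu$ if

$$
H[Y]\le H[X]+\mathbb E[w(X)\cdot(Y-X)]+o(\|Y-X\|) \tag{4}
$$

over all square-integrable pairs $(X,Y)$ with $X\sim\mu$. We then write $\operatorname{grad}H[\mu]=-\nabla\cdot(\mu w)$.

This says that $-w$ is a strong Fréchet subgradient of $-H$ in the sense of Ambrosio et al. (2008, Chapter 10). The reverse inequality cannot hold, because $Y$ may be discrete.

Definition 2 implies the definition in the Otto calculus, which is the one SM use. Indeed, for $\psi\in C_c^\infty$ and small $s$, the function

$$
s\longmapsto H[X+s\nabla\psi(X)]=H[X]+\mathbb E\log\det\big(I+s\nabla^2\psi(X)\big)
$$

is differentiable. Applying (4) with both signs of $s$ forces its derivative at $0$ to be $\int w\cdot\nabla\psi\,d\mu$. Hence $w$ is unique and is the Riemannian gradient.

## 3 Denoising Autoencoder

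### 3.1 Training Procedure

Let $\mu$ be any probability measure on $\mathbb R^m$ and let $\tau>0$. Corrupt $Z\sim\mu$ to $X=Z+\varepsilon$, where $\varepsilon\sim\nu_\tau$ is independent of $Z$. The density $p=\nu_\tau*\mu$ of $X$ is smooth, positive, and bounded.

The DAE is the minimizer $g$ of $\mathbb E|g(X)-Z|^2$. Given $X=x$, the clean vector has the posterior law $\pi_x$ below. Since the mean minimizes the expected squared distance,

$$
g(x)=\int z\,\pi_x(dz),\qquad \pi_x(dz)=\frac{\nu_\tau(x-z)\,\mu(dz)}{p(x)}. \tag{5}
$$

The same reasoning applies to any noise density of finite variance, which is Theorem 4 of SM.

### 3.2 Transport Map

**Lemma 1.** *For all $x,y\in\mathbb R^m$,*

$$
\log p(y)\ \ge\ \log p(x)+\frac{g(x)-x}{\tau}\cdot(y-x)-\frac{|y-x|^2}{2\tau}. \tag{6}
$$

*Consequently,*

$$
g(x)=x+\tau\nabla\log p(x). \tag{7}
$$

**Proof.** Expanding the square in the Gaussian density gives

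$$
\frac{p(y)}{p(x)}=\int\frac{\nu_\tau(y-z)}{\nu_\tau(x-z)}\,\pi_x(dz)
=\int\exp\left(\frac{(z-x)\cdot(y-x)}{\tau}-\frac{|y-x|^2}{2\tau}\right)\pi_x(dz).
$$

Jensen's inequality yields (6). Both sides of (6) are smooth in $y$ and agree at $y=x$, so their gradients agree there. This is (7). ∎

Equation (7) is Theorem 5 of SM.

### 3.3 Entropy of the Corrupted Data

**Lemma 2.** *Suppose that $p=\nu_\tau*\mu\in\mathcal P_2$, and let $v=\nabla\log p$. Then $H[p]$ is finite, $\int|v|^2dp\le m/\tau$, and $v\in T_p\mathcal P_2$. Every square-integrable pair $(X,Y)$ with $X\sim p$ satisfies*

$$
H[Y]\ \le\ H[X]-\mathbb E[v(X)\cdot(Y-X)]+\frac{\|Y-X\|^2}{2\tau}. \tag{8}
$$

*In particular, the gradient field of $H$ at $p$ is $-v$, and $\operatorname{grad}H[p]=\triangle p$.*

**Proof.** We first check integrability. The boundedness of $p$ and (6) at $x=0$ give $|\log p(y)|\le C(1+|y|^2)$. Hence $H[p]$ and $\mathbb E\log p(Y)$ are finite. By (7), $v(Z+\varepsilon)=-\mathbb E[\varepsilon\mid Z+\varepsilon]/\tau$, so $\int|v|^2dp\le\|\varepsilon\|^2/\tau^2=m/\tau$. Moreover,

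$$
\nabla(\chi_R\log p)=\chi_Rv+(\log p)\nabla\chi_R\longrightarrow v\quad\text{in }L^2(p),
$$

because the second term is at most $C'|x|\mathbf 1_{\{|x|\ge R\}}$ in norm. Thus $v\in T_p\mathcal P_2$.

If $Y$ has no density, (8) is trivial. If it has a density $q$, then $\log u\le u-1$ gives Gibbs' inequality,

$$
H[Y]+\mathbb E\log p(Y)=\int_{q>0}q\log\frac pq\le\int_{q>0}(p-q)\le0.
$$

Therefore, by Lemma 1,

$$
H[Y]-H[X]\le\mathbb E[\log p(X)-\log p(Y)]
\le-\mathbb E[v(X)\cdot(Y-X)]+\frac{\|Y-X\|^2}{2\tau}.
$$

This is (4) with $w=-v$, so $\operatorname{grad}H[p]=\nabla\cdot(pv)=\triangle p$. ∎

## 4 Deep DAEs

### 4.1 Continuous Gaussian DAE

**Theorem 3** (SM, Theorems 7 and 8). *Let $\varphi_t$, $0\le t<T_*$, be a continuous Gaussian DAE trained on $\mu_0\in\mathcal P_2$. Then $\mu_t=\varphi_{t\sharp}\mu_0$ is positive, belongs to $\mathcal P_2$, has finite entropy, and is smooth in $(t,x)$. For every $t\in[0,T_*)$,*

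$$
\partial_t\mu_t=-\triangle\mu_t=-\operatorname{grad}H[\mu_t].
$$

*It is the only curve of probability measures that starts at $\mu_0$ and solves the backward heat equation, even in the weak form (9).*

**Proof.** Let $\psi\in C_c^\infty$. Integrate the derivative of $\psi(X_s)$ along (1), take expectations, and integrate by parts:

$$
\int\psi\,d\mu_t-\int\psi\,d\mu_0
=\int_0^t\!\!\int\nabla\psi\cdot\nabla\mu_s\,dx\,ds.
$$

Here Fubini's theorem applies because $\mu_sv_s=\nabla\mu_s$ is locally integrable. The integration by parts gives

$$
\int\psi\,d\mu_t=\int\psi\,d\mu_0-\int_0^t\!\!\int\triangle\psi\,d\mu_s\,ds. \tag{9}
$$

Take $\psi(x)=\chi_R(x)e^{i\xi\cdot x}$ and let $R\to\infty$. By bounded convergence, the characteristic functions satisfy

$$
\hat\mu_t(\xi)=\hat\mu_0(\xi)+|\xi|^2\int_0^t\hat\mu_s(\xi)\,ds,
\qquad\text{so}\qquad
\hat\mu_t(\xi)=e^{t|\xi|^2}\hat\mu_0(\xi).
$$

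This step uses only (9), which proves uniqueness.

For $t<T<T_*$, we obtain $\hat\mu_t=e^{-(T-t)|\xi|^2}\hat\mu_T$, that is,

$$
\mu_t=\nu_{2(T-t)}*\mu_T.
$$

Hence $\mu_t$ is positive and smooth in $(t,x)$, and $\partial_\tau\nu_\tau=\frac12\triangle\nu_\tau$ gives $\partial_t\mu_t=-\triangle\mu_t$. Similarly, $\mu_0=\nu_{2t}*\mu_t$ for $t>0$, so $\int|x|^2d\mu_t+2mt=\int|x|^2d\mu_0<\infty$. Lemma 2 now applies with $\mu=\mu_T$ and $\tau=2(T-t)$. It shows that $H[\mu_t]$ is finite and $\operatorname{grad}H[\mu_t]=\triangle\mu_t$. ∎

### 4.2 Decrease of the Entropy

Since (8) holds for every coupling, we can apply it directly to two layers of the network.

**Corollary 4.** *The entropy is strictly decreasing, and*

$$
H[\mu_t]=H[\mu_0]-\int_0^t\!\!\int|\nabla\log\mu_s|^2\,d\mu_s\,ds. \tag{10}
$$

**Proof.** Work on a compact time interval in $[0,T_*)$. By (3), Lemma 2 applies there with $\tau$ bounded away from zero, so $\|v_t(X_t)\|$ is bounded. Thus $X_t=X_0+\int_0^tv_s(X_s)\,ds$ is a Lipschitz curve in $L^2(\mu_0)$, with derivative $v_t(X_t)$ for almost every $t$.

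Applying (8) to $(X_s,X_t)$ and to $(X_t,X_s)$ shows that $H[\mu_t]$ is also Lipschitz. At a time where both derivatives exist, (8) gives

$$
H[\mu_{t+h}]-H[\mu_t]\le-h\,\|v_t(X_t)\|^2+o(|h|)
$$

for both signs of $h$. Hence $\frac{d}{dt}H[\mu_t]=-\|v_t(X_t)\|^2$ almost everywhere, and (10) follows. The rate is nonzero because a probability density on $\mathbb R^m$ is not constant. ∎

### 4.3 Example: Normal Distribution

For $\mu_0=N(0,\sigma^2I)$, SM compute $\varphi_t(x)=\sqrt{1-2t/\sigma^2}\,x$ for $t<\sigma^2/2$. Then $\mu_t=\nu_\tau*\delta_0$ with $\tau=\sigma^2-2t$, and $v_t(x)=-x/\tau$. The entropy $\frac m2\log(2\pi e\tau)$ has time derivative $-m/\tau$, in agreement with (10).

For $X\sim\mu_t$ and $Y=-X$, the two entropies in (8) are equal, and the remaining terms are $-2m$ and $2m$. The constant $1/(2\tau)$ is therefore sharp.

## 5 Stacked DAEs and Compositions of DAEs

As an application of transport analysis, SM write a decoded stack of DAEs as a composition of maps on the input space (their Theorem 10). That identity follows from the definition of its factors. In their notation, put $E_n=\mathsf{dec}^{n:0}\circ\mathsf{enc}^{0:n}$ and $E_{-1}=\mathrm{id}$. The factors are defined by $\mathsf{dae}^0_n=E_n\circ E_{n-1}^{-1}$, so $\mathsf{dae}^0_L\circ\cdots\circ\mathsf{dae}^0_0$ telescopes to $E_L$.

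To conclude that the factors are again DAEs, SM use their Theorem 9. It concerns *$L$-DAEs*, which are maps $\mathrm{id}+tD\nabla\log e^{tL}\mu$ with $L$ elliptic and $D$ (symmetric) positive definite. Let $f$ be an $L$-DAE for a $C^2$ density on an embedded manifold $M$. Let $A$ be a linear map into a space of no larger dimension that is injective on $M$. The theorem asserts that $A\circ f=\tilde f\circ A$ on $M$ for some $\tilde L$-DAE $\tilde f$.

**Proposition 5.** *This assertion fails for a Gaussian DAE on $\mathbb R^4$ and a projection onto $\mathbb R^2$, even if the coefficient $\tilde D$ of $\tilde f$ may depend continuously on the position.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. Put

$$
\eta(x)=(x,\ e^{i|x|^2}x),\qquad M=\eta(\mathbb C),\qquad A(z,w)=z.
$$

Then $M$ is a smooth graph, $A$ is injective on $M$, and $\mu=\eta_\sharp N(0,I)$ has a smooth density on $M$. Let $f$ be the Gaussian DAE trained on $\mu$ with variance $1$. By (7), it is an $L$-DAE with $L=\triangle/2$, $D=I$ and $t=1$.

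The conjugacy forces $\tilde f=A\circ f\circ\eta$. Since $|\eta(y)|^2=2|y|^2$, formula (5) gives

$$
\tilde f(x)=\frac{\mathbb E[Y\exp(\eta(x)\cdot\eta(Y))]}{\mathbb E[\exp(\eta(x)\cdot\eta(Y))]},\qquad Y\sim N(0,I/3),
$$

where the dot is the real inner product. In particular, $\tilde f(0)=0$.

The variable $Q=|Y|^2$ is exponential with rate $3/2$. From $\eta(x)=(x,x)+O(|x|^3)$ and the rotational invariance of $Y$,

$$
\nabla\tilde f(0)\,x=\mathbb E\big[Y\operatorname{Re}\big(x\bar Y(1+e^{-iQ})\big)\big]
=\frac x2\,\mathbb E\big[Q(1+e^{-iQ})\big]
=\Big(\frac13+\frac{3}{5+12i}\Big)x.
$$

Thus the real $2\times2$ matrix $\nabla\tilde f(0)$ has nonreal eigenvalues.

Suppose that $\tilde f=\mathrm{id}+t\tilde D\nabla V$ for some $t>0$ and some function $V$. Since $\tilde f(0)=0$, the field $\nabla V=\tilde D^{-1}(\tilde f-\mathrm{id})/t$ is differentiable at $0$. Its derivative $S$ is a Hessian and hence symmetric. Then $\nabla\tilde f(0)=I+t\tilde D(0)S$ is similar to the symmetric matrix $I+t\tilde D(0)^{1/2}S\tilde D(0)^{1/2}$. Its eigenvalues are real, a contradiction. ∎

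The gap is in Step 1 of Appendix C of SM. For a left inverse $A^\dagger$ of $A|_M$, that step uses $(\nabla A^\dagger)A=I$ on the whole ambient space. This is impossible when $A$ has a kernel.

## 6 Discussion

The proof of the main theorem has three steps. Plane waves show that each $\mu_t$ is a Gaussian corruption of a later distribution. Jensen's inequality gives a tangent bound for $\log\mu_t$. Gibbs' inequality transfers that bound to the entropy.

Optimal transport is unnecessary because we allow a quadratic remainder in (8). Displacement convexity gives the same inequality without a remainder for *optimal* couplings, and its usual proof uses the structure of those couplings. A gradient depends only on the first-order term, so the remainder does no harm.

The proof also gives an exact relation between deep and shallow DAEs. By (3) and (7),

$$
\frac{d}{dt}X_t=\frac{g(X_t)-X_t}{2(T-t)},
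$$

where $g$ is the shallow DAE trained on $\mu_T$ with variance $2(T-t)$. Each layer moves its input toward the best estimate of a clean vector drawn from a deeper layer.

## Appendix A. Initial Velocity of the Shallow DAE

For completeness, we prove Theorem 6 of SM in the sense of distributions.

**Proposition 6.** *Let $\mu$ be a positive $C^1$ probability density, and let $g_t$ be its Gaussian DAE with variance $t$. Then $\partial_t(g_{t\sharp}\mu)|_{t=0}=-\triangle\mu$.*

**Proof.** As $t\to0$, both $\nu_t*\mu\to\mu$ and $\nabla(\nu_t*\mu)\to\nabla\mu$ locally uniformly. To see this, split $\mu=\chi_R\mu+(1-\chi_R)\mu$ with $R$ large. The first part is in $C_c^1$. The second is integrable, and $\nu_t$ and $\nabla\nu_t$ tend to zero uniformly away from the origin. By (7), it follows that $(g_t-\mathrm{id})/t\to\nabla\log\mu$ locally uniformly.

Adding (6) to its copy with $x$ and $y$ exchanged gives $(g_t(y)-g_t(x))\cdot(y-x)\ge0$. Let $\psi\in C_c^\infty$ be supported in $\{|x|\le a\}$. For small $t$, every unit vector $u$ and every $r\ge a+1$ satisfy

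$$
u\cdot g_t(ru)\ge u\cdot g_t((a+1)u)>a.
$$

Hence $\psi\circ g_t-\psi$ vanishes outside $\{|x|\le a+1\}$. Uniform convergence on that ball gives

$$
\int\frac{\psi\circ g_t-\psi}{t}\,d\mu\longrightarrow\int\nabla\psi\cdot\nabla\mu\,dx=-\int\triangle\psi\,d\mu. \qquad ∎
$$
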